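# On Combining Predictors When the Forecast Horizon Is Finite

Claude

*Autonomous unpublished manuscript*

## Abstract

Symbols from a finite alphabet are revealed one at a time, and nothing is known about the law that generates them. Having seen $n$ symbols, a predictor forecasts the next $h(n)$. Its error is the total variation distance from the true conditional distribution. Given countably many predictors, we look for one whose asymptotic loss, on every process, is at most a constant times that of the best of them. For the infinite horizon a Bayes mixture attains the constant 1, as it does for expected average KL divergence.

We find the optimal constant for every nondecreasing finite horizon and for four ways of aggregating the errors. It is always 2 or $\infty$. For the almost sure error it is 2, and for the expected error it is $\infty$. For the expected average error it is 2 exactly when $h(n)=o(n)$. For the almost sure average error the answer is given by a series test, with threshold at $n/\log\log n$. Whenever the constant is infinite, there are two sets of processes each of which can be predicted with vanishing error, while their union cannot.

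## 1. Introduction

An observer sees the symbols $x_1,x_2,\dots$ of a random sequence one after another, and after each of them has to state probabilities for what comes next. A set $\mathcal C$ of process measures is available to help. Ryabko (2011) distinguishes three goals:

- to predict every measure in $\mathcal C$ (Problem 1);
- to predict every measure that some element of $\mathcal C$ predicts (Problem 2);
- to do at least as well as every element of $\mathcal C$ on every measure (Problem 3).

He shows that the three problems coincide when the error is the total variation distance over the whole future. They differ when it is the expected average KL divergence of the next symbol. Since these two losses are far apart, he suggests that the findings do not hinge on the choice of loss. He leaves other losses open, and asks which properties are shared by all or most of them.

The most basic property shared by his two losses is that countable sets are easy: a Bayes mixture solves all three problems. The known negative results for KL divergence therefore need uncountable sets. These include the results on stationary processes (Ryabko, 2011; Ryabko and Ryabko, 2015) and on the failure of Bayesian predictors (Ryabko, 2016). A later account is Ryabko (2020).

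In this work we consider the horizons between one step and the whole future. The error at time $n$ is the total variation distance between the true and the predicted distributions of the next $h(n)$ symbols. It can be taken almost surely or in expectation, with or without averaging over time.

For $h\equiv1$, the two almost sure versions give weak merging (Kalai and Lehrer, 1994) and almost weak merging (Lehrer and Smorodinsky, 1996). Ryabko and Hutter (2007) show that, at this horizon, the mixture of two predictors can fail on a process that one of them predicts. This rules out one way of combining predictors, but not the others. Noguchi (2015) characterizes the sets that can be learned in the sense of weak merging by means of countable families of conditioning rules, with similar results for almost weak merging. Countable families can be pooled, so for weak merging his theorem already solves Problem 2 for countable sets.

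For i.i.d. samples, competing with finitely many distributions in total variation is a classical problem. Yatracos (1985) obtains the factor 3. Bousquet, Kane and Moran (2019) obtain the factor 2, which is optimal when the domain is large compared with the sample (Chan et al., 2014).

We show that the property of countable sets stated above fails at every finite horizon, for each of the four losses. Two predictors on a binary alphabet are enough. What remains of it is described by a dichotomy. Either every countable set can be matched within the factor 2, on arbitrary dependent data, and no smaller factor is possible. Or there are two predictors for which even Problem 2 has no solution. We determine which case holds for every horizon.

For the expected average error, for instance, the optimal factor is 2 at sublinear horizons, $\infty$ at all other finite horizons, and 1 at the infinite horizon. In the middle range the predictable sets are not closed under union. This resembles the non-union theorem of inductive inference (Blum and Blum, 1975), but here computability plays no role.

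The upper bounds use three borrowed ideas. From Bousquet et al. (2019) we take the aim of being as close to each given predictor as the truth is. Forecasts are chosen by a fixed-point argument, as in Levin (1976) and in defensive forecasting (Vovk, Takemura and Shafer, 2005). The quadratic potential is that of Blackwell (1956). The added difficulty is that forecasts for overlapping, growing windows must all come from one measure. The impossibility results rest on two constructions, given in Sections 5 and 7.

## 2. Notation and Definitions

The alphabet $\mathcal X$ is finite and contains 0 and 1. We write $x_{1..t}$ for the first $t$ symbols and $\mathcal F_t$ for the $\sigma$-algebra they generate.

A *predictor*, or *process*, $\mu$ assigns a distribution $\mu(\cdot\mid u)$ on $\mathcal X$ to every finite word $u$. This determines a measure on $\mathcal X^\infty$, as well as a conditional distribution of the future after every word. The set $\mathcal P$ of all predictors is a product of simplices, and so is compact. For $x\in\mathcal X^\infty$, the process $\delta_x$ outputs $x$ with probability 1.

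A *horizon* is either a nondecreasing function $h:\{0,1,\dots\}\to\{1,2,\dots\}$, in which case it is called finite, or $h\equiv\infty$. The *window* of time $t$ consists of the positions $t+1,\dots,t+h(t)$, and $z_t$ denotes its content. Let $\mu^t$ be the $\mu$-conditional distribution of $z_t$ given $x_{1..t}$, and put
$$
v_t(\nu,\rho):=\sup_A|\nu^t(A)-\rho^t(A)|,\qquad \bar v_n(\nu,\rho):=\frac1n\sum_{t=0}^{n-1}v_t(\nu,\rho).
$$

**Definition 1.** The almost sure loss, the expected loss and their averaged versions are
$$
\begin{aligned}
l_{as}(\nu,\rho)&:=\operatorname*{ess\,sup}_{\nu}\ \limsup_{n} v_n(\nu,\rho), &\qquad l_{E}(\nu,\rho)&:=\limsup_n \mathbf E_\nu v_n(\nu,\rho),\\
\bar l_{as}(\nu,\rho)&:=\operatorname*{ess\,sup}_{\nu}\ \limsup_{n} \bar v_n(\nu,\rho), & \bar l_{E}(\nu,\rho)&:=\limsup_n \mathbf E_\nu \bar v_n(\nu,\rho).
\end{aligned}
$$

For $h\equiv\infty$, the first of these is the total variation loss of Ryabko (2011). The last one aggregates errors in the same way as his KL loss.

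Conventions about words of probability zero do not matter. Let $\mu'$ be obtained by mixing the one-step forecast of $\mu$ at time $t$ with the uniform distribution, taken with weight $2^{-t-1}$. Then $\mu'$ gives every word positive probability, and $v_t(\mu,\mu')\le2^{-t}$. So $\mu'$ has the same losses as $\mu$ on every $\nu$.

For the rest of this section $h$ is finite. Define the *checkpoints* by $s_0:=0$ and $s_{i+1}:=s_i+h(s_i)$. Since $t+h(t)$ is strictly increasing,
$$
s_{i+1}\le t+h(t)<s_{i+2}\qquad\text{whenever } s_i\le t<s_{i+1}. \tag{1}
$$
Thus every window contains exactly one checkpoint.

To compare a predictor $\rho$ with a predictor $\mu$, we use a continuous version of the indicator of the set $\{\rho^t>\mu^t\}$:
$$
f_t(z):=\min\Big\{1,\ 2^t|\mathcal X|^{h(t)}\big(\rho^t(z)-\mu^t(z)\big)_+\Big\}.
$$
For $\pi\in\mathcal P$ write $\pi^tf_t:=\sum_z\pi^t(z)f_t(z)$. If $\nu$ generates the data, let
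$$
e_t:=\rho^tf_t-\mu^tf_t,\qquad \xi_t:=\rho^tf_t-f_t(z_t),\qquad \zeta_t:=\nu^tf_t-f_t(z_t).
$$
Each word $z$ contributes to $e_t$ at least $(\rho^t(z)-\mu^t(z))_+-2^{-t}|\mathcal X|^{-h(t)}$. Also, $e_t=(\nu^tf_t-\mu^tf_t)+\xi_t-\zeta_t$. Therefore
$$
v_t(\rho,\mu)-2^{-t}\ \le\ e_t\ \le\ v_t(\nu,\mu)+\xi_t-\zeta_t. \tag{2}
$$
The variable $e_t\in[0,1]$ is $\mathcal F_t$-measurable. The variables $\xi_t,\zeta_t\in[-1,1]$ are $\mathcal F_{t+h(t)}$-measurable, with $\mathbf E_\rho(\xi_t\mid\mathcal F_t)=0$ and $\mathbf E_\nu(\zeta_t\mid\mathcal F_t)=0$. Both $e_t$ and $\xi_t$ are continuous in $\rho$ and do not involve $\nu$.

The next lemma is a version of Levin's (1976) neutral measure, stated for conditional probabilities.

**Lemma 2.** *Let $\mathcal P_m$ be the set of all assignments of one-step forecasts to the words of length less than $m$. Let $G:\mathcal P_m\times\mathcal X^m\to\mathbb R$ be continuous in its first argument. Then there is $r\in\mathcal P_m$ with*
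$$
\max_y G(r,y)=\sum_y r(y)G(r,y).
$$

*Proof.* Let $V(r,u):=\sum_y r(y\mid u)G(r,y)$, where $y$ ranges over the extensions of $u$ in $\mathcal X^m$. This is continuous in $r$. Associate with $r$ the set of all $r'\in\mathcal P_m$ such that each $r'(\cdot\mid u)$ is concentrated on the symbols $a$ that maximize $V(r,ua)$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $r$.

At this point $V(r,u)=\max_aV(r,ua)$ for all $u$ of length less than $m$. By backward induction, the value of $V$ at the empty word is $\max_yG(r,y)$. ∎

## 3. Sequence Prediction Problems

Fix a horizon, one of the four losses $l$, and a set $\mathcal C\subset\mathcal P$. The problems below are those of Ryabko (2011), except that we allow a factor $\kappa\ge1$ in the third. His Problem 3 is the case $\kappa=1$.

**Problem 1.** Find $\rho$ such that $l(\mu,\rho)=0$ for all $\mu\in\mathcal C$.

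**Problem 2.** Find $\rho$ such that $l(\nu,\rho)=0$ whenever $l(\nu,\mu)=0$ for some $\mu\in\mathcal C$.

**Problem 3 with factor $\kappa$.** Find $\rho$ such that $l(\nu,\rho)\le\kappa\, l(\nu,\mu)$ for all $\nu\in\mathcal P$ and $\mu\in\mathcal C$.

A solution to Problem 3 with any finite factor solves Problem 2, and a solution to Problem 2 solves Problem 1. For countable $\mathcal C$, a Bayes mixture always solves Problem 1 (Blackwell and Dubins, 1962).

As an informal example, suppose that after $n$ days each of two agencies forecasts the next $n/100$ days. We are promised that the expected error of one of them tends to zero, and we know both methods in full. Problem 2 asks for forecasts of our own with the same guarantee. It turns out that we cannot obtain it, even on average over time. With $\sqrt n$ days in place of $n/100$, we can obtain it on average.

**Definition 3.** Let $R(l)$ be the infimum of those $\kappa\ge1$ for which Problem 3 with factor $\kappa$ has a solution for every countable $\mathcal C$. If there is no such $\kappa$, let $R(l):=\infty$.

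We need one condition on the horizon, of a kind familiar from Prokhorov's work on the strong law of large numbers:
$$
\sum_{j\ge1}\exp\Big(-\varepsilon\,\frac{2^j}{h(2^j)}\Big)<\infty\quad\text{for every }\varepsilon>0. \tag{3}
$$
It implies $h(n)=o(n)$. It holds if $h(n)=o(n/\log\log n)$, and fails if $h(n)\ge cn/\log\log n$ for some $c>0$ and all large $n$.

**Theorem 4.** *If $h\equiv\infty$, then $R(l)=1$ for all four losses. If $h$ is finite, then $R(l)$ is as follows.*

| Loss | $R(l)=2$ | $R(l)=\infty$ |
|---|---|---|
| almost sure, $l_{as}$ | always | never |
| expected average, $\bar l_E$ | if $h(n)=o(n)$ | otherwise |
| almost sure average, $\bar l_{as}$ | if (3) holds | otherwise |
| expected, $l_E$ | never | always |

*When $R(l)=2$, the factor 2 is attained, and each smaller factor fails for some set of two predictors. When $R(l)=\infty$, Problem 2 has no solution for some set of two predictors.*

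The theorem collects Proposition 6 and Theorems 7, 8, 9, 11 and 12 below. It has a consequence for the realizable case.

**Corollary 5.** *If $R(l)<\infty$, the family of sets for which Problem 1 has a solution is closed under countable unions. Otherwise it is not closed under the union of two sets.*

*Proof.* In the first case, take a solution for each set, and solve Problem 2 for the countable set of these solutions. In the second, let Problem 2 have no solution for $\{\mu_0,\mu_1\}$, and take the sets $\{\nu:l(\nu,\mu_\theta)=0\}$ for $\theta=0,1$. ∎

## 4. Prediction on Every Step

The infinite horizon is covered by known results.

**Proposition 6** (Ryabko, 2011). *For $h\equiv\infty$ and countable $\mathcal C$, Problem 3 with factor 1 has a solution for all four losses.*

*Proof.* We may assume that all elements of $\mathcal C$ give every word positive probability. Let $\rho$ be their mixture with positive weights, and fix $\nu$. For $\pi\in\mathcal C\cup\{\rho\}$ choose a set $W_\pi$ with $\pi(W_\pi)=1$ on which $\nu$ is absolutely continuous with respect to $\pi$. By Lemma 9 of Ryabko (2011) and its proof, $\nu$-almost surely $v_t(\nu,\pi)$ tends to 0 on $W_\pi$ and to 1 outside it.

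For $\mu\in\mathcal C$ we have $\mu(W_\rho)=1$, and hence $\nu(W_\mu\setminus W_\rho)=0$. So $\lim v_t(\nu,\rho)\le\lim v_t(\nu,\mu)$ almost surely. Bounded convergence handles the expected losses. ∎

At a finite horizon the factor 1 is lost, however fast $h$ grows.

**Theorem 7.** *Let $h$ be finite.*

*(i) For all $\mu_1,\mu_2,\dots\in\mathcal P$ there is $\rho$ such that, for every $\nu$,*
$$
\limsup_t v_t(\nu,\rho)\le2\inf_k\limsup_t v_t(\nu,\mu_k)\qquad\nu\text{-a.s.}
$$

*(ii) There are two predictors for which no factor below 2 is possible for $l_{as}$.*

*Proof.* (i) For each $k$ and each rational $a\in(0,1)$ we bet against $\rho$ whenever it is farther than $a$ from $\mu_k$. The total stake on unsettled bets is kept at most 1. For an arbitrary $\rho$, with $e_t$ defined from $\mu=\mu_k$, put
$$
O_t:=\sum_{s:\,s<t<s+h(s)}\lambda_s,\qquad \lambda_t:=(e_t-a)_+(1-O_t),\qquad \Lambda_t:=1+\sum_{s\le t}\lambda_s,\qquad \gamma_t:=\frac{\lambda_t}{\Lambda_t}.
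$$
These variables are $\mathcal F_t$-measurable and continuous in $\rho$. Induction gives $\lambda_t\ge0$ and $O_{t+1}\le O_t+\lambda_t\le1$. Applying the last inequality at time $s+h(s)-1$, and using the monotonicity of $h$, we get
$$
\sum_{t:\,s\le t<s+h(s)}\lambda_t\le1. \tag{4}
$$

For $\pi\in\mathcal P$ let $S_n^\pi:=\sum_{t<n}\gamma_t\big(\pi^tf_t-f_t(z_t)\big)$. We claim that
$$
\mathbf E_\pi\sup_n|S^\pi_n|\le4. \tag{5}
$$
The summands with indices $s$ and $t\ge s+h(s)$ are orthogonal under $\pi$. By (4),
$$
\mathbf E_\pi (S_N^\pi)^2\le2\,\mathbf E_\pi\sum_s\gamma_s\sum_{s\le t<s+h(s)}\gamma_t\le2\,\mathbf E_\pi\sum_s\frac{\lambda_s}{\Lambda_s^2}\le2,
$$
because $\lambda_s/\Lambda_s^2\le1/\Lambda_{s-1}-1/\Lambda_s$, where $\Lambda_{-1}=1$. For $n\le N$, the martingale $\mathbf E_\pi(S^\pi_N\mid\mathcal F_n)$ differs from $S^\pi_n$ only in the summands with $t<n<t+h(t)$. Each of these differs by at most $\gamma_t$, so the total difference is at most $O_n\le1$. Doob's $L^2$ inequality now gives $\mathbf E_\pi\max_{n\le N}|S_n^\pi|\le1+2\sqrt2$, which proves (5).

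Number the pairs $(k,a)$ by $i=1,2,\dots$, and write $S^{\rho,i}_n$ for the corresponding sums with $\pi=\rho$. Let
$$
T_N(\rho,x):=\sum_{i\le N}2^{-i}\max_{n\le N}|S^{\rho,i}_n|.
$$
This function is continuous in $\rho$ and involves only the first $N+h(N)$ steps. By (5), $\mathbf E_\rho T_N(\rho,\cdot)\le4$ for every $\rho$. By Lemma 2, the closed set $\{\rho:T_N(\rho,x)\le4\text{ for all }x\}$ is nonempty. These sets decrease with $N$, so by compactness they have a common point. Take it as $\rho$.

For every $(k,a)$, the partial sums of $\sum\gamma_t\xi_t$ are now bounded on every sequence. By (5) with $\pi=\nu$, those of $\sum\gamma_t\zeta_t$ are bounded $\nu$-almost surely. By (2), almost surely, for all $(k,a)$,
$$
\sup_n\sum_{t<n}\gamma_t\big(e_t-v_t(\nu,\mu_k)\big)<\infty.
$$

Fix a sequence on which this holds, and suppose that $\limsup v_t(\nu,\mu_k)<a$. Since $\gamma_t>0$ implies $e_t>a$, we get $\sum\gamma_t<\infty$. Then $\Lambda_t$ is bounded, because $\sum_{s<t\le u}\gamma_t\ge1-\Lambda_s/\Lambda_u$. So $\sum\lambda_t<\infty$.

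As $h$ is finite, each $\lambda_s$ enters only finitely many of the sums $O_t$, and therefore $O_t\to0$. Together with $\lambda_t\to0$, this gives $(e_t-a)_+\to0$. By (2), $\limsup v_t(\rho,\mu_k)\le a$. We conclude that $\limsup v_t(\rho,\mu_k)\le\limsup v_t(\nu,\mu_k)$, and the triangle inequality proves (i).

(ii) Both predictors output 0 off the checkpoints and independent bits on them. At $s_i$, the probability of 1 is $1/(i+1)$ under $\mu_1$ and $1/2$ under $\mu_2$.

If $\rho$ attains a finite factor, then $v_t(\mu_1,\rho)\to0$ on $\mu_1$-almost every $x$. Choose such an $x$ in the support of $\mu_1$ with infinitely many ones, as the Borel–Cantelli lemma allows. Along it $\limsup v_t(\delta_x,\mu_1)=1$, so $l_{as}(\delta_x,\rho)=1$. On the other hand, $l_{as}(\delta_x,\mu_2)=1/2$ by (1). ∎

Taking the expectation before the limit changes the answer. Write
$$
\mathcal C^+:=\{\nu\in\mathcal P:\ \mathbf E_\nu v_t(\nu,\mu)\to0\text{ for some }\mu\in\mathcal C\}.
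$$

**Theorem 8.** *For every finite $h$ there is a set $\mathcal C$ of two predictors such that every $\rho$ satisfies*
$$
\sup_{\nu\in\mathcal C^+}l_E(\nu,\rho)\ge\tfrac12 .
$$

The proof is given in Section 7. For $h\equiv1$ the constant is exact: the plain average of the two one-step forecasts has loss at most $1/2$ on $\mathcal C^+$. So in the worst case nothing is gained from the past performance of the two predictors.

## 5. Prediction on Average

Averaging over time restores the factor 2 for the expected loss, provided the horizon is sublinear.

**Theorem 9.** *Let $h(n)=o(n)$.*

*(i) For every countable $\mathcal C$ there is $\rho$ that attains the factor 2 for $\bar l_E$. If (3) holds, the same $\rho$ attains it for $\bar l_{as}$.*

*(ii) For every $\kappa<2$ there are two predictors for which the factor $\kappa$ is impossible, both for $\bar l_E$ and for $\bar l_{as}$.*

*Proof.* (i) Let $\mathcal C=\{\mu_1,\mu_2,\dots\}$, and write $\xi^k_t,\zeta^k_t$ for the variables of Section 2 with $\mu=\mu_k$. Divide time into blocks by $n_0:=0$ and $n_{j+1}:=n_j+L_j$, where $L_0:=1$ and $L_j:=\lceil\sqrt{n_jh(2n_j)}\,\rceil$ for $j\ge1$. Then $L_j=o(n_j)$ and $h(n_{j+1})=o(L_j)$. Put
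$$
Y_j^k:=\sum_{t\ge n_j,\ t+h(t)\le n_{j+1}}\xi_t^k,\qquad S_j^k:=\sum_{i<j}Y^k_i.
$$

We define $\rho$ block by block. Once $x_{1..n_j}$ and the earlier forecasts are fixed, the numbers $S_j^k$ are known and bounded by $n_j$ in absolute value. Each $Y_j^k$ is a function of the forecasts $r\in\mathcal P_{L_j}$ used inside the block and of the content $y$ of the block. It is continuous in $r$, has mean zero under $r$, and satisfies $|Y^k_j|\le L_j$.

Apply Lemma 2 to the uniformly convergent series $G:=\sum_k2^{-k}S_j^kY_j^k$. It gives $r$ with $G(r,y)\le0$ for all $y$, and we use these forecasts. On every sequence,
$$
\sum_k2^{-k}(S^k_{j+1})^2\le\sum_k2^{-k}(S^k_j)^2+L_j^2 .
$$
Hence $|S_j^k|\le2^{k/2}\big(\sum_{i<j}L_i^2\big)^{1/2}=o(n_j)$.

The sum $Y^k_j$ omits at most $h(n_{j+1})=o(L_j)$ times of its block, and an unfinished block at time $n$ has length $o(n)$. So for each $k$ we have $\sum_{t<n}\xi_t^k=o(n)$, uniformly over sequences. By (2) and the triangle inequality,
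$$
\bar v_n(\nu,\rho)\le2\,\bar v_n(\nu,\mu_k)-\frac1n\sum_{t<n}\zeta_t^k+o(1), \tag{6}
$$
where the $o(1)$ term is deterministic. Taking $\mathbf E_\nu$ proves the statement for $\bar l_E$.

Now assume (3), and let $Z_i:=\sum_{s_i\le t<s_{i+1}}\zeta^k_t$. Then $|Z_i|\le h(s_i)$ and $\mathbf E_\nu(Z_i\mid\mathcal F_{s_i})=0$. By (1), $Z_i$ is $\mathcal F_{s_{i+2}}$-measurable. Thus the even-numbered and the odd-numbered $Z_i$ form two martingale difference sequences.

We use the maximal Azuma–Hoeffding inequality: a martingale that starts at 0 and has increments bounded by $c_i$ ever exceeds $a$ in absolute value with probability at most $2\exp(-a^2/(2\sum c_i^2))$. The sum of $h(s_i)^2$ over those $i$ with $s_{i+1}\le2^j$ is at most $2^jh(2^j)$. An unfinished group has at most $h(2^j)$ terms. Therefore
$$
\nu\Big(\max_{n\le2^j}\Big|\sum_{t<n}\zeta^k_t\Big|>2\varepsilon2^j+h(2^j)\Big)\le4\exp\Big(-\frac{\varepsilon^2\,2^j}{2h(2^j)}\Big).
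$$
By (3) and the Borel–Cantelli lemma, $\sum_{t<n}\zeta_t^k=o(n)$ almost surely. Now (6) proves the statement for $\bar l_{as}$.

(ii) Fix $0<\varepsilon<\varepsilon'<1/2$. Write $y_i:=x_{s_{i+1}}$ and $W_i:=\sum_{j<i}h(s_j)y_j$. Let $\mu_0$ always forecast 0. Let $\mu_1$ output 0 off the checkpoints. It sets $y_i=1$ with probability $\varepsilon$ if $W_i\le\varepsilon's_i$, and sets $y_i=0$ in all other cases.

Let $x$ be in the support of $\mu_1$. By (1), $v_t(\delta_x,\mu_0)=y_i$ for $s_i\le t<s_{i+1}$. Considering the last $i$ with $s_i<n$ and $y_i=1$, we get $n\bar v_n(\delta_x,\mu_0)\le\varepsilon'n+h(n)$. So both averaged losses of $\mu_0$ on $\delta_x$ are at most $\varepsilon'$.

Under $\mu_1$ the bits $y_i$ are dominated by i.i.d. Bernoulli($\varepsilon$) bits. By Chebyshev's inequality,
$$
\mu_1(W_i>\varepsilon's_i)\le\frac{h(s_i)}{(\varepsilon'-\varepsilon)^2s_i}\to0 .
$$
When $W_i\le\varepsilon's_i$, we have $v_t(\delta_x,\mu_1)=|y_i-\varepsilon|$ for $s_i\le t<s_{i+1}$. Hence, for $x$ drawn from $\mu_1$, $\mathbf E\,\bar v_n(\delta_x,\mu_1)\to2\varepsilon(1-\varepsilon)$.

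Suppose $\rho$ attains the factor $\kappa$ for either loss. Then $\mathbf E_{\mu_1}\bar v_n(\mu_1,\rho)\to0$. The triangle inequality and Fatou's lemma give
$$
\mathbf E\limsup_n\bar v_n(\delta_x,\rho)\ge2\varepsilon(1-\varepsilon).
$$
The variable under the expectation is the loss of $\rho$ on $\delta_x$, which is at most $\kappa\varepsilon'$. Thus $\kappa\ge2(1-\varepsilon)\varepsilon/\varepsilon'$, and this can be made arbitrarily close to 2. ∎

Let $\mathcal M$ be the set of finite-memory predictors, that is, those whose forecast depends only on the last $k$ symbols, for some $k$. Theorem 15 of Ryabko (2011) gives the factor 1 for finite-memory processes under KL loss. This does not carry over to total variation, even one step ahead.

**Corollary 10.** *For a constant horizon $h$ and the loss $\bar l_E$, the smallest factor with which Problem 3 can be solved for $\mathcal M$ is 2.*

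*Proof.* If the one-step forecasts of two predictors are always within $\delta$ in total variation, then $v_t\le h\delta$. So it suffices to apply Theorem 9 to the finite-memory predictors with rational probabilities.

For the lower bound, let $\beta_\varepsilon$ be the i.i.d. Bernoulli($\varepsilon$) predictor. By the ergodic theorem, for $\beta_\varepsilon$-almost every $x$,
$$
\bar v_n(\delta_x,\beta_0)\to1-(1-\varepsilon)^h,\qquad \bar v_n(\delta_x,\beta_\varepsilon)\to1-\big(\varepsilon^2+(1-\varepsilon)^2\big)^h .
$$
As in the last paragraph of the preceding proof, $\kappa$ is at least the second limit divided by the first. This ratio tends to 2 as $\varepsilon\to0$. ∎

Neither of the growth conditions in Theorem 9 can be relaxed. We begin with the first.

**Theorem 11.** *Let $h$ be finite, and let $c>0$ be such that $h(n)\ge cn$ for infinitely many $n$. For all integers $d\ge b\ge1$ there is a set $\mathcal C$ of $2^d$ predictors such that every $\rho$ satisfies*
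$$
\sup_{\nu\in\mathcal C^+}\bar l_E(\nu,\rho)\ge(1-2^{-b})\,\frac{c(d-b+1)}{b+c(d-b+1)} .
$$

The proof is given in Section 7. For two predictors the bound is $c/(2+2c)>0$. For $d=b^2$ and large $b$ it approaches 1. The union of the latter sets is a countable $\mathcal C$ for which every predictor has worst-case loss 1 on $\mathcal C^+$, the largest value possible.

For the almost sure average loss the obstruction appears earlier, and has a different cause. One predictor makes at most one short mistake in each epoch. The other spreads its probability over the possible times of that mistake, and so is occasionally wrong throughout an epoch.

**Theorem 12.** *If $h$ is finite and (3) fails, then there are two predictors for which Problem 2 has no solution for $\bar l_{as}$.*

*Proof.* We first choose integers $n_j,k_j,g_j$, probabilities $p_j$ and a constant $\delta>0$ such that
$$
n_{j+1}\ge2n_j,\qquad 2\le g_j\le h(n_j),\qquad \delta n_j\le k_jg_j\le n_j,\qquad \sum_j(p_j/2)^{k_j}=\infty. \tag{7}
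$$

*Case A: $h(n)=o(n)$.* Take $\varepsilon\in(0,1]$ for which the series in (3) diverges. Note that $h$ is then unbounded. For all sufficiently large $j$ put
$$
n_j:=2^j,\qquad g_j:=h(2^j),\qquad k_j:=\lfloor\varepsilon2^j/h(2^j)\rfloor,\qquad p_j:=1.
$$
Then (7) holds with $\delta=\varepsilon/2$.

*Case B: $h(n)\ge cn$ infinitely often, for some $c\in(0,1]$.* Let $k_j\to\infty$ so slowly that $\sum_j(2k_j)^{-k_j}=\infty$, and put $p_j:=1/k_j$. Choose $n_j$ with $h(n_j)\ge cn_j\ge2k_j$ and $n_{j+1}\ge2n_j+h(2n_j)$. Put $g_j:=\lfloor cn_j/k_j\rfloor$. Then (7) holds with $\delta=c/2$.

*The processes.* Epoch $j$ consists of the positions $n_j+1,\dots,n_j+k_jg_j$, divided into $k_j$ segments of length $g_j$. Call the first position of a segment its *gate* and the last its *verdict*. An epoch is *alive* as long as all its gates seen so far are 1 and all its verdicts seen so far are 0.

For an array of bits $\omega=(\omega_{j,i})$, define $\nu_\omega$ as follows. While epoch $j$ is alive, a gate is 1 with probability $p_j$ and 0 otherwise, and the verdict of segment $i$ is $\omega_{j,i}$. Every other symbol is 0.

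Let $\mu_0$ be $\nu_\omega$ with $\omega\equiv0$. Let $\mu_1$ follow the same rules with fair coins in place of the $\omega_{j,i}$. As a measure, $\mu_1$ is the average of the $\nu_\omega$ over i.i.d. fair bits $\omega_{j,i}$.

*The predictor $\mu_0$ has zero loss on every $\nu_\omega$.* A window content in which no verdict is 1 is at least as likely under $\mu_0$ as under $\nu_\omega$. So $v_t(\nu_\omega,\mu_0)$ is at most the $\nu_\omega$-conditional probability that a verdict 1 occurs in the window of $t$. Each epoch has at most one such verdict.

In Case A the process $\nu_\omega$ is deterministic. A verdict of epoch $j$ lies in at most $h(2n_j)=o(n_j)$ windows. For large $n$, the windows of the times $t<n$ meet only epochs with $n_j<2n$. Since $n_j$ grows geometrically, $\bar v_n(\nu_\omega,\mu_0)\to0$.

In Case B a window meets at most one epoch $j$. Call $t$ exceptional if epoch $j$ is alive at time $t$ and the gate of a segment with $\omega_{j,i}=1$ has been seen, but its verdict has not. There are at most $g_j=o(n_j)$ such times in epoch $j$. At any other time, a verdict 1 in the window requires the next gate of epoch $j$ to be 1. So at those times $v_t\le p_j$, which tends to 0. Again $\bar v_n(\nu_\omega,\mu_0)\to0$.

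*No solution exists.* Suppose $\rho$ solves Problem 2 for $\{\mu_0,\mu_1\}$. Draw $\omega$ with i.i.d. fair entries, and then draw $x$ from $\nu_\omega$. Almost surely $\bar v_n(\nu_\omega,\rho)\to0$. The marginal law of $x$ is $\mu_1$, so also $\bar v_n(\mu_1,\rho)\to0$. Hence $\bar v_n(\nu_\omega,\mu_1)\to0$ almost surely.

However, epoch $j$ is still alive at its end with probability $(p_j/2)^{k_j}$, independently of the other epochs. By (7), this almost surely happens infinitely often. In each segment of such an epoch there are $g_j-1\ge g_j/2$ times at which the gate has been seen and the verdict has not. At these times the verdict lies in the window, because $h(t)\ge g_j$. It is certain under $\nu_\omega$ and a fair coin under $\mu_1$, so $v_t(\nu_\omega,\mu_1)\ge1/2$. Thus
$$
\bar v_{2n_j}(\nu_\omega,\mu_1)\ge\frac{k_jg_j}{8n_j}\ge\frac\delta8
$$
infinitely often, a contradiction. ∎

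## 6. Discussion

The agreement of the three problems in total variation (Ryabko, 2011, Theorem 8) depends on looking at the entire future. At any finite horizon, Problems 1 and 3 already differ for a set of two predictors. The proof of Theorem 7 shows why a guarantee survives almost surely: every bet on a finite window is eventually settled.

For the other three losses, a predictor with zero loss is still allowed infinitely many gross mistakes. They only have to be rare in time, or unlikely at each fixed time. The two constructions show that beyond the thresholds of Theorem 4 an observer cannot tell the harmless mistakes from those that count. Under KL loss this difficulty is absent, since the difference between the cumulative losses of two predictors is the expectation of an observable log-likelihood ratio.

Several questions remain open. We do not know the exact worst-case loss for two predictors when $h(n)\sim cn$, and Theorem 11 gives only a lower bound. We also do not know the optimal factor for $\mathcal M$ when the horizon is unbounded and sublinear. Finally, our predictors come from fixed points in spaces of exponential dimension, and it would be useful to attain the factor 2 efficiently.

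## 7. Proof of Theorems 8 and 11

In each epoch of the construction, a lottery selects the time at which a message is written. Each predictor always expects the same message. When it is going to be wrong, the lottery is fair, so the mistake is unlikely at any fixed time. When it is going to be right, the lottery is rigged, so a mistake by anybody else falls at a fixed time. The rigging is too slight to affect any single forecast much, and it cancels out on average.

*Step 1: the layout.* A *stage* is given by positive integers $n,g$ with $bg\le h(n)$. It has $d$ *marked* positions, $n+g,n+2g,\dots,n+dg$. Let $T:=n+(d-b+1)g$.

The window of each $t\in[n,T)$ contains at least $b$ marked positions. Indeed, if $n+ig\le t<n+(i+1)g$, then $i\le d-b$, and the window contains the marks numbered $i+1,\dots,i+b$.

For Theorem 8 we use $b=d=g=1$. For Theorem 11 we use large $n$ with $h(n)\ge cn$, and $g:=\lfloor cn/b\rfloor$. In the latter case, as $n\to\infty$,
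$$
\frac{T-n}{T}\to\beta:=\frac{c(d-b+1)}{b+c(d-b+1)}. \tag{8}
$$
In both cases stages can be placed arbitrarily late.

For $m\ge2$ and $i=1,\dots,m$, let $\pi_{m,i}$ be the law of $N_m$ i.i.d. Bernoulli($i/m^2$) bits. By the law of large numbers, we can choose $N_m$ and a function $I_m:\{0,1\}^{N_m}\to\{1,\dots,m\}$ such that $\pi_{m,i}(I_m=i)\ge1-1/m$ for every $i$. Put $\pi_m:=\frac1m\sum_i\pi_{m,i}$. Then
$$
\pi_m(I_m=i)\le2/m\quad\text{for every }i. \tag{9}
$$
Under $\pi_m$ and under each $\pi_{m,i}$, the conditional probability of a 1, given the earlier bits, is at most $1/m$.

Epoch $m$ consists of $N_m$ *lottery positions* followed by $m$ stages. Call each lottery position, and the set of marked positions of each stage, an *item*. Place the items one after another as follows. If an item ends at position $p$, then the next lottery position, or the parameter $n$ of the next stage, is at least $p+h(p)$. No window then meets two items. Write $n_{m,i}$ and $T_{m,i}$ for the parameters of stage $i$ of epoch $m$.

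*Step 2: the predictors and the data.* Let $\sigma$ be a law on $\{0,1\}^{N_m}$ and let $y\in\{0,1\}^d$ be a message. The rule $P_m[\sigma,y]$ generates epoch $m$ as follows. Draw the lottery bits from $\sigma$, write $y$ on the marked positions of stage $I_m$, and write 0 everywhere else. Symbols between epochs are 0.

For $\theta\in\{0,1\}^d$, the predictor $\mu_\theta$ forecasts according to $P_m[\pi_m,\theta]$ in every epoch. Its forecasts depend only on the time and on the lottery bits seen in the current epoch, with any symbol other than 1 read as 0. In particular, they remain defined after an unexpected message. Let $\mathcal C:=\{\mu_\theta:\theta\in\{0,1\}^d\}$.

Let $\omega=(i_m,y_m)_{m\ge2}$, where $i_m\in\{1,\dots,m\}$ and $y_m\in\{0,1\}^d$. The process $\nu_{\theta,\omega}$ has independent epochs, and its epoch $m$ follows
$$
P_m[\pi_{m,i_m},y_m]\ \text{ if } y_m=\theta,\qquad\qquad P_m[\pi_m,y_m]\ \text{ if }y_m\ne\theta .
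$$

*Step 3: every $\nu_{\theta,\omega}$ belongs to $\mathcal C^+$.* Consider $v_t(\nu_{\theta,\omega},\mu_\theta)$. There are three possibilities.

- The window meets no item. Then $v_t=0$.
- The window contains a lottery position of epoch $m$. All earlier lottery bits have been seen, and the rest of the window is 0. So $v_t\le1/m$.
- The window meets stage $i$ of epoch $m$. The lottery is over, so both forecasts are point masses. They coincide unless $y_m\ne\theta$ and $I_m=i$. When $y_m\ne\theta$ the lottery has law $\pi_m$, so by (9) the expectation of $v_t$ is at most $2/m$.

Hence $\mathbf E_{\nu_{\theta,\omega}}v_t(\nu_{\theta,\omega},\mu_\theta)\to0$.

*Step 4: past epochs reveal nothing about $\theta$.* Draw $\theta$ and all the $i_m$ and $y_m$ independently and uniformly, and then draw $x$ from $\nu_{\theta,\omega}$. Let $\mathbf E$ denote expectation in this experiment. Given $\theta$, the epochs are independent. Since $\frac1m\sum_iP_m[\pi_{m,i},\theta]=P_m[\pi_m,\theta]$, epoch $m$ has conditional law $2^{-d}\sum_yP_m[\pi_m,y]$. This law does not depend on $\theta$.

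The event $A_{m,i}:=\{y_m=\theta,\ i_m=i\}$ is independent of the pair formed by $\theta$ and the epochs before $m$. Given $A_{m,i}$, therefore, $\theta$ is uniform and independent of the earlier epochs and of the lottery of epoch $m$. That lottery has law $\pi_{m,i}$, so $I_m=i$ with conditional probability at least $1-1/m$.

Fix any $\rho$ and any $t\in[n_{m,i},T_{m,i})$. Given $A_{m,i}$ and $I_m=i$, the history $x_{1..t}$ reveals only those bits of $\theta$ that have already been written in this stage. The window contains at least $b$ further bits of $\theta$, and these are conditionally uniform. So no word has conditional probability more than $2^{-b}$ of being $z_t$, and the conditional expectation of $\rho^t(z_t)$ is at most $2^{-b}$.

Since $\nu_{\theta,\omega}^t$ is the point mass at $z_t$, we have $v_t(\nu_{\theta,\omega},\rho)=1-\rho^t(z_t)$. Thus
$$
\mathbf E\big(v_t(\nu_{\theta,\omega},\rho)\mid A_{m,i}\big)\ge(1-1/m)(1-2^{-b})\qquad\text{for } n_{m,i}\le t<T_{m,i}. \tag{10}
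$$

*Step 5: passing to a single process.* For Theorem 11, define
$$
Z_m(\theta,\omega):=\mathbf E_{\nu_{\theta,\omega}}\bar v_{T_{m,i_m}}(\nu_{\theta,\omega},\rho),\qquad \ell:=\sup_{\theta,\omega}\bar l_E(\nu_{\theta,\omega},\rho).
$$
By (8) and (10),
$$
\liminf_m\mathbf E(Z_m\mid y_m=\theta)\ge\beta(1-2^{-b}).
$$
For fixed $(\theta,\omega)$, the times $T_{m,i_m}$ are deterministic and tend to infinity, so $\limsup_mZ_m\le\ell$. By bounded convergence, $\mathbf E(Z_m-\ell)_+\to0$. The event $y_m=\theta$ has probability $2^{-d}$, and hence
$$
\mathbf E(Z_m\mid y_m=\theta)\le\ell+2^d\,\mathbf E(Z_m-\ell)_+\to\ell .
$$
It follows that $\ell\ge\beta(1-2^{-b})$. Together with Step 3, this proves Theorem 11.

For Theorem 8, take instead $Z_m:=\mathbf E_{\nu_{\theta,\omega}}v_{n_{m,i_m}}(\nu_{\theta,\omega},\rho)$ and $\ell:=\sup_{\theta,\omega}l_E(\nu_{\theta,\omega},\rho)$. Now (10) gives $\liminf_m\mathbf E(Z_m\mid y_m=\theta)\ge1/2$, and the same argument yields $\ell\ge1/2$. ∎

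## References

D. Blackwell. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

D. Blackwell and L. Dubins. Merging of opinions with increasing information. *Annals of Mathematical Statistics*, 33, 1962.

L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28, 1975.

O. Bousquet, D. Kane and S. Moran. The optimal approximation factor in density estimation. In *COLT*, 2019. arXiv:1902.05876.

S.-O. Chan, I. Diakonikolas, R. Servedio and X. Sun. Near-optimal density estimation in near-linear time using variable-width histograms. In *NIPS*, 2014.

E. Kalai and E. Lehrer. Weak and strong merging of opinions. *Journal of Mathematical Economics*, 23, 1994.

E. Lehrer and R. Smorodinsky. Compatible measures and merging. *Mathematics of Operations Research*, 21, 1996.

L. Levin. Uniform tests of randomness. *Soviet Mathematics Doklady*, 17, 1976.

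Y. Noguchi. Merging with a set of probability measures: a characterization. *Theoretical Economics*, 10:411–444, 2015.

D. Ryabko. On the relation between realizable and nonrealizable cases of the sequence prediction problem. *Journal of Machine Learning Research*, 12:2161–2180, 2011. arXiv:1005.5603.

D. Ryabko. Things Bayes can't do. In *ALT*, 2016. arXiv:1610.08239.

D. Ryabko. *Universal Time-Series Forecasting with Mixture Predictors*. Springer, 2020. arXiv:2010.00297.

D. Ryabko and M. Hutter. On sequence prediction for arbitrary measures. In *ISIT*, 2007. arXiv:cs/0606077.

D. Ryabko and B. Ryabko. Predicting the outcomes of every process for which an asymptotically accurate stationary predictor exists is impossible. In *ISIT*, 2015. arXiv:1509.07776.

V. Vovk, A. Takemura and G. Shafer. Defensive forecasting. In *AISTATS*, 2005.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13, 1985.
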